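# A SHARP OVER-RELAXATION THRESHOLD FOR MEAN CONVERGENCE OF NONEXPANSIVE MAPPINGS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Cesàro means of the iteration $x_{n+1}=\alpha_nx_n+(1-\alpha_n)Tx_n$ in a Hilbert space, where $\alpha_n\to0$ but $\alpha_n$ may be negative. Let $\Omega$ be the largest asymptotic drop of the partial sums of $\sum\alpha_n(1-\alpha_n)$, and let $a_*=0.772\ldots$ be the maximum point of $e^{-2t}I_1(2t)$, where $I_1$ is the modified Bessel function. We first prove that if $\Omega<a_*$, then the means converge weakly for every nonexpansive mapping with a fixed point. Next, we show that $a_*$ is best possible in infinite dimensions: for every square summable $\{\alpha_n\}$ with bounded partial sums and $\Omega>a_*$, the means tend to infinity for some such mapping. Finally, we construct a nonspreading mapping with a fixed point, and parameters with $\Omega=0$, for which the means tend to infinity.

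*Key words and phrases.* Hilbert space, nonexpansive mapping, nonspreading mapping, mean ergodic theorem, over-relaxation.

## 1 Introduction

Let $H$ be a real Hilbert space and let $C\subset H$. For $T:C\to H$, we write $F(T)$ for the fixed point set. The mapping $T$ is *nonexpansive* if it does not increase distances, and *nonspreading* [16] if
$$2\|Tx-Ty\|^2\le\|Tx-y\|^2+\|x-Ty\|^2\qquad(x,y\in C).$$
Both kinds of mappings are generalized hybrid in the sense of Kocourek, Takahashi and Yao [15]. We consider the scheme
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)Tx_n,\qquad z_n=\frac1n\sum_{k=1}^nx_k.\tag{1.1}$$
For a nonexpansive self-mapping of a closed convex set with a fixed point, Baillon [3] showed that $\{z_n\}$ converges weakly when $\alpha_n\equiv0$. If $\alpha_n\in[0,1]$ and $\sum\alpha_n(1-\alpha_n)=\infty$, then $\{x_n\}$ itself converges weakly; see Reich [18]. Hojo and Takahashi [12, Theorem 3.1] established the next result.

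**Theorem 1.1.** *Suppose that $C$ is closed and convex, $T:C\to C$ is generalized hybrid, $F(T)\ne\emptyset$ and $x_1\in C$. If $0\le\alpha_n<1$ and $\alpha_n\to0$, then the means in (1.1) converge weakly to $\lim_nPx_n$, where $P$ is the metric projection onto $F(T)$.*

The nonexpansive case is due to Akatsuka, Aoyama and Takahashi [1], and the nonspreading case to Kurokawa and Takahashi [17].

Since the parameters tend to zero, one may ask whether their sign matters. A step with $\alpha_n<0$ is over-relaxed, and it can increase the distance to a fixed point. The usual quasi-Fejér argument [6] handles such steps when the negative parts of the $\alpha_n$ are summable. More over-relaxation is known to be possible under extra assumptions on $T$, for instance for averaged mappings [7] and for gradient steps of smooth convex functions [2, 11]. These results do not cover general nonexpansive mappings.

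We measure over-relaxation by
$$\Omega=\lim_{N\to\infty}\ \sup_{N\le n\le m}\Big(-\sum_{k=n}^{m-1}\alpha_k(1-\alpha_k)\Big)\in[0,\infty].\tag{1.2}$$
Thus $\Omega=0$ in Theorem 1.1. A small value of $\Omega$ still allows the negative steps to have an infinite sum.

In this paper, we determine how large a bound on $\Omega$ can replace the condition $\alpha_n\ge0$. Throughout, $\alpha_n\to0$ and $F(T)\ne\emptyset$. In Section 3, we prove that $\Omega<a_*=0.772\ldots$ suffices for nonexpansive mappings of $H$, while $\Omega<\infty$ suffices for affine nonexpansive ones. In Section 4, we give two constructions in infinite-dimensional spaces. The first produces a nonexpansive counterexample for every square summable $\{\alpha_n\}$ with bounded partial sums and $\Omega>a_*$. The second shows that for nonspreading mappings, and hence for generalized hybrid mappings, even $\Omega=0$ does not suffice. The case $\Omega=a_*$ is left open.

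The proofs use a discrete heat equation for the distances between iterates, which over-relaxation runs backwards. Random walks and related special functions appear earlier in residual estimates for (1.1) with $\alpha_n\in[0,1]$; see [4, 8]. Weighted sums of inequalities between all pairs of iterates are familiar from performance estimation [9]. The method of building an orbit first and extending the mapping afterwards is that of Genel and Lindenstrauss [10]. For recent examples concerning norm convergence of Cesàro means, see [5].

## 2 Preliminaries

We put $\lambda_n=1-\alpha_n$ and $\beta_n=\alpha_n\lambda_n$. For $x,y\in H$ and any real $\alpha_n$,
$$\|\alpha_nx+\lambda_ny\|^2=\alpha_n\|x\|^2+\lambda_n\|y\|^2-\beta_n\|x-y\|^2.\tag{2.1}$$

**Lemma 2.1** (Kirszbraun [14], Valentine [20]). *A nonexpansive mapping from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.*

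**Lemma 2.2.** *If $\emptyset\ne C\subset H$, then every nonspreading mapping $T:C\to H$ has a nonspreading extension to $H$.*

*Proof.* By Zorn's lemma, it is enough to add one point $u\notin C$. For $x\in C$, put $v_x=x-Tx$, $Y_x=2Tx-x$ and
$$X_x=(Tx,\ v_x,\ \|v_x\|e_x)\in H\oplus H\oplus\ell^2(C),$$
where $\{e_x\}$ is the standard basis. Expanding the nonspreading inequality, as in [13], gives $\|Tx-Ty\|^2\le\|x-y\|^2+2\langle v_x,v_y\rangle$. So, for $x\ne y$,
$$\begin{aligned}\|Y_x-Y_y\|^2&=2\|Tx-Ty\|^2-\|x-y\|^2+2\|v_x-v_y\|^2\\&\le\|Tx-Ty\|^2+\|v_x-v_y\|^2+\|v_x\|^2+\|v_y\|^2=\|X_x-X_y\|^2.\end{aligned}$$
Extend $X_x\mapsto Y_x$ by Lemma 2.1, and let $w$ be the value at $(u,0,0)$. Then
$$2\|w-Tx\|^2-\|w-x\|^2=\|w-Y_x\|^2-2\|v_x\|^2\le\|u-Tx\|^2$$
for all $x\in C$. Hence we can set $Tu=w$. □

We denote by $\hat f(h)$ the coefficient of $\zeta^h$ in the Laurent expansion of $f$ near the unit circle. Put $\omega(\zeta)=2-\zeta-\zeta^{-1}$. Then
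$$e^{-t\omega(\zeta)}=\sum_{h\in\mathbb Z}p_h(t)\zeta^h,\qquad p_h(t)=e^{-2t}I_{|h|}(2t),\qquad p_h'=p_{h-1}-2p_h+p_{h+1},$$
where $I_h$ is the modified Bessel function.

**Lemma 2.3.** (i) *If $0\le h\le k$, then $p_k/p_h$ is nondecreasing on $(0,\infty)$ and is at most $1$.*

(ii) *There is $a_*>0$ such that $p_1'>0$ on $[0,a_*)$ and $p_1'<0$ on $(a_*,\infty)$.*

*Proof.* Bessel's equation $(xI_h')'=(x+h^2/x)I_h$ gives
$$\big(x(I_k'I_h-I_kI_h')\big)'=(k^2-h^2)I_hI_k/x\ge0.$$
The differentiated expression vanishes at $0$, so $I_k/I_h$ is nondecreasing. It tends to $1$, because $I_h(x)\sim e^x/\sqrt{2\pi x}$. This proves (i).

Put $r=I_1'/I_1$. Then $p_1'(t)=2p_1(t)(r(2t)-1)$ and $r'=1+x^{-2}-r/x-r^2$. The power series of $I_1$ shows that $r(x)>1/x$. So $r(x)=1$ implies $x>1$ and $r'(x)=(1-x)/x^2<0$. Thus $p_1'$ has at most one zero, at which it changes sign. Since $p_1(0)=0$, $p_1'(0)=1$ and $p_1(t)\to0$ as $t\to\infty$, we obtain (ii). □

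The number $2a_*=1.545\ldots$ is the positive root of $xI_0(x)=(1+x)I_1(x)$.

**Lemma 2.4.** *Let $0<b<a_*$. There are $q\in(0,1)$ and $R\ge10$ with $qR>1$ such that the functions*
$$g_\tau(\zeta)=\frac{1-q\zeta}{R-\zeta}\,e^{\tau(\zeta-1)},\qquad\psi_\tau(\zeta)=g_\tau(\zeta)g_\tau(1/\zeta)$$
*satisfy $\hat\psi_\tau(h)<0$ for all $h\ge1$ and $\tau\in[0,b]$.*

*Proof.* Put $\varepsilon=(1-q)^2/q$ and $M=(R-1)^2/R$. Then
$$\psi_\tau=\frac qR\cdot\frac{\varepsilon+\omega}{M+\omega}\,e^{-\tau\omega}.$$
On the unit circle, $(M+\omega)^{-1}=\int_0^\infty e^{-Ms}e^{-s\omega}\,ds$. Hence
$$-\frac Rq\hat\psi_\tau(h)=\int_0^\infty e^{-Ms}(p_h'-\varepsilon p_h)(\tau+s)\,ds=(M-\varepsilon)\int_0^\infty e^{-Ms}p_h(\tau+s)\,ds-p_h(\tau).$$
Choose $q$ so close to $1$ that $p_1'-\varepsilon p_1>0$ on $[0,b]$. For $h=1$, the first integral multiplied by $M$ converges to this function uniformly on $[0,b]$ as $M\to\infty$. So the assertion holds for $h=1$ when $R$ is large, and we may assume $M>\varepsilon$.

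For $\tau>0$ and $h\ge1$, Lemma 2.3 gives $p_h(\tau+s)/p_h(\tau)\ge p_1(\tau+s)/p_1(\tau)$. The last expression in the display is therefore positive for every $h\ge1$. For $\tau=0$, it is positive because $p_h(0)=0$. □

## 3 Weak Convergence Theorem

In this section, we prove mean convergence below the threshold $a_*$. Over-relaxed steps can leave a convex set, so the mapping is defined on all of $H$.

**Theorem 3.1.** *Let $T:H\to H$ be nonexpansive with $F(T)\ne\emptyset$, and let $P$ be the metric projection onto $F(T)$. Let $\{\alpha_n\}$ be a real sequence with $\alpha_n\to0$ and $\Omega<a_*$. Then, for every $x_1\in H$, the sequence $\{x_n\}$ in (1.1) is bounded, $\{Px_n\}$ converges strongly to some $z\in F(T)$, and $\{z_n\}$ converges weakly to $z$.*

*Proof.* Fix $b\in(\Omega,a_*)$ and take $q,R$ from Lemma 2.4. Below, $K$ denotes positive constants depending only on $b,q,R$. The number $\eta\in(0,1/10]$ will be taken small in terms of $b,q,R$. After deleting finitely many terms, we may assume that
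$$|\alpha_n|\le\eta,\qquad-\sum_{k=n}^{m-1}\beta_k\le b\qquad(1\le n\le m).\tag{3.1}$$
Put $v_n=x_n-Tx_n$ and $\Phi_n=\sum_{k<n}\beta_k\|v_k\|^2$. The main task is to show that
$$\inf_n\Phi_n>-\infty.\tag{3.2}$$
From $v_{n+1}=\alpha_nv_n+Tx_n-Tx_{n+1}$ and $x_{n+1}-x_n=-\lambda_nv_n$, we get $\|v_{n+1}\|\le(1+2\eta)\|v_n\|$. Consequently, for $m\ge n$,
$$\|v_m\|^2+\|x_m-x_n\|^2\le K2^{m-n}\|v_n\|^2,\qquad|\Phi_m-\Phi_n|\le K\eta2^{m-n}\|v_n\|^2.\tag{3.3}$$

*Step 1: a functional calculus.* Let $Z$ be the infinite matrix with $Z_{nn}=-\alpha_n/\lambda_n$, $Z_{n,n+1}=1/\lambda_n$ and all other entries zero. Its row sums are $1$, and its absolute row sums are at most $11/9$. For the sequence $x=\{x_n\}$, we have $(Zx)_n=Tx_n$.

Let $\mathcal E$ be the Banach space of functions
$$f(\zeta)=\frac{c(f)}{R-\zeta}+e(\zeta)$$
with real Taylor coefficients, where $e$ is bounded and holomorphic on $|\zeta|<3R$. Its norm is $\|f\|_*=|c(f)|+\sup|e|$. The operator $Sf=(f-f(0))/\zeta$ satisfies $c(Sf)=c(f)/R$ and $\|Sf\|_*\le\|f\|_*/R$.

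Put $f(Z)=\sum_h\hat f(h)Z^h$. This matrix is upper triangular. Cauchy's formula for the finite block of $Z$ with indices $n,\dots,m$ gives
$$f(Z)_{nm}=\frac{\lambda_m}{2\pi i}\oint_{|\zeta|=1}\frac{f(\zeta)\,d\zeta}{\prod_{k=n}^m(\alpha_k+\lambda_k\zeta)}.\tag{3.4}$$
Define $w_{nm}=\prod_{k=n}^{m-1}(\alpha_k+\lambda_kR)^{-1}$, so that $0<w_{nm}\le8^{n-m}$. For $|\zeta|=3R$, we have $|\alpha_k+\lambda_k\zeta|\ge2(\alpha_k+\lambda_kR)$. Moving the contour towards this circle, we obtain
$$|f(Z)_{nm}-c(f)\lambda_mw_{n,m+1}|\le K\|f\|_*2^{n-m}w_{nm},\qquad|f(Z)_{nm}|\le K\|f\|_*w_{nm}.\tag{3.5}$$

For $\tau\in[0,b]$, put
$$f_\tau=-\sum_{h\ge1}\hat\psi_\tau(h)\zeta^{h-1}=-\sum_{l\ge0}\hat g_\tau(l)S^{l+1}g_\tau.$$
The functions $f_\tau$ and $\zeta f_\tau$ form a bounded subset of $\mathcal E$. Moreover,
$$c(\zeta f_\tau)=Rc(f_\tau)=(qR-1)e^{\tau(R-1)}g_\tau(1/R)$$
has a positive minimum on $[0,b]$. We claim that there is $c_0>0$, independent of $\eta$, such that for all small $\eta$,
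$$f_\tau(Z)_{n+1,m}\ge c_0w_{nm},\qquad(\zeta f_\tau)(Z)_{nm}\ge c_0w_{nm}\qquad(m>n,\ 0\le\tau\le b).\tag{3.6}$$
Indeed, (3.5) proves this when $m-n$ exceeds some $h_0$ independent of $\eta$. For $m-n\le h_0$, (3.4) shows that both entries tend to $-\hat\psi_\tau(m-n)$ uniformly as $\eta\to0$. These limits have a positive lower bound by Lemma 2.4 and continuity in $\tau$.

*Step 2: a heat equation.* Define symmetric matrices $\Gamma$ and $\delta$ by
$$\Gamma_{jk}=\|x_j-x_k\|^2+\Phi_j+\Phi_k,\qquad\delta_{jk}=\|x_j-x_k\|^2-\|Tx_j-Tx_k\|^2\ge0.$$
With $E_j=\|x_j\|^2+\Phi_j$, we have $\Gamma_{jk}=E_j+E_k-2\langle x_j,x_k\rangle$. By (2.1), $(ZE)_j=\|Tx_j\|^2+\Phi_j$. Hence $\Gamma-Z\Gamma Z^{\mathsf T}=\delta$.

For $f,g\in\mathcal E$, put
$$[f,g]_n=\big(f(Z)\Gamma g(Z)^{\mathsf T}\big)_{nn},\qquad\{f,g\}_n=\big(f(Z)\delta g(Z)^{\mathsf T}\big)_{nn}.$$
For fixed $n$, the sums defining $[\zeta^i,\zeta^k]_n$ and $\{\zeta^i,\zeta^k\}_n$ are $O(3^{i+k})$ by (3.3), even if each term is replaced by its absolute value. Since $\hat f(h)=O(R^{-h})$ and $R\ge10$, all series below converge absolutely.

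Let $\ell=\alpha_n+\lambda_n\zeta$. The $n$th row of $\ell(Z)$ is the $(n+1)$st unit row. Therefore
$$[f,g]_{n+1}=[\ell f,\ell g]_n,\qquad[\zeta f,\zeta g]_n=[f,g]_n-\{f,g\}_n.\tag{3.7}$$
Put $\rho_n(h)=[1,\zeta^{|h|}]_n$ for $h\in\mathbb Z$. For $h\ge1$, (3.7) yields
$$\begin{aligned}\rho_{n+1}(h)&=\alpha_n[1,\ell\zeta^h]_n+\lambda_n[1,\ell\zeta^{h-1}]_n-\lambda_n\{1,\ell\zeta^{h-1}\}_n\\&=\rho_n(h)+\beta_n\big(\rho_n(h+1)-2\rho_n(h)+\rho_n(h-1)\big)-\lambda_n\sum_{m>n}(Z^{h-1})_{n+1,m}\delta_{nm}.\end{aligned}$$
For $h=0$, the last formula holds without the final sum, because $\delta_{nn}=0$. Now put
$$\Lambda_n(\varphi)=\sum_{h\in\mathbb Z}\hat\varphi(h)\rho_n(h),\qquad D_n=\sum_{m>n}w_{nm}\delta_{nm},\qquad\bar D_n=\sum_{j\ge n}8^{n-j}D_j.$$
Multiplying the recursion by $\hat\psi_\tau(h)$, summing over $h$ and using (3.6), we get
$$\Lambda_{n+1}(\psi_\tau)-\Lambda_n\big((1-\beta_n\omega)\psi_\tau\big)=2\lambda_n\sum_{m>n}f_\tau(Z)_{n+1,m}\delta_{nm}\ge c_0D_n.\tag{3.8}$$

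*Step 3: an estimate for squares.* Let $g\in\mathcal E$ and $g(1)=0$. The rows of $g(Z)$ sum to zero, so $[g,g]_n=-2\|(g(Z)x)_n\|^2\le0$. By (3.7),
$$\rho_n(i-k)=[\zeta^i,\zeta^k]_n+\sum_{l=1}^{\min(i,k)}\{\zeta^{i-l},\zeta^{k-l}\}_n.$$
Using (3.5) and $w_{nj}w_{nk}=w_{nj}^2w_{jk}$ for $n\le j<k$, we deduce that
$$\begin{aligned}\Lambda_n\big(g(\zeta)g(1/\zeta)\big)&=[g,g]_n+\sum_{l\ge1}\{S^lg,S^lg\}_n\\&\le K\|g\|_*^2\sum_{n\le j<k}w_{nj}w_{nk}\delta_{jk}\le K\|g\|_*^2\bar D_n.\end{aligned}$$
The choices $g=(1-\zeta)g_\tau$ and $g=(1-\zeta)^2g_\tau$ give
$$\Lambda_n(\omega\psi_\tau)\le K\bar D_n,\qquad\Lambda_n(\omega^2\psi_\tau)\le K\bar D_n\qquad(0\le\tau\le b).\tag{3.9}$$

*Step 4: a monotone quantity.* Let $\tau_1=0$ and $\tau_{n+1}=\max\{\tau_n-\beta_n,0\}$. By (3.1), $\tau_n\in[0,b]$. The number $\theta_n=\tau_n-\tau_{n+1}$ satisfies $|\theta_n|\le|\beta_n|$ and $0\le\beta_n-\theta_n\le|\beta_n|$. Since $\partial_\tau\psi_\tau=-\omega\psi_\tau$, Taylor's formula gives
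$$\psi_{\tau_n}-(1-\beta_n\omega)\psi_{\tau_{n+1}}=(\beta_n-\theta_n)\omega\psi_{\tau_{n+1}}+\theta_n^2\int_0^1(1-s)\omega^2\psi_{\tau_{n+1}+s\theta_n}\,ds.$$
Put $L_n=\Lambda_n(\psi_{\tau_n})$. By (3.8) and (3.9), there is a number $\mu=K\eta$ such that
$$L_{n+1}-L_n\ge c_0D_n-\mu\bar D_n.$$
We also have $\bar D_{n+1}-\bar D_n=7\bar D_n-8D_n$. So $L_n+\mu\bar D_n$ is nondecreasing as soon as $8\mu\le c_0$.

The positive number $\gamma=\psi_\tau(1)$ does not depend on $\tau$. Since $\rho_n(0)=2\Phi_n$ and the rows of $Z^h$ sum to $1$,
$$L_n=2\gamma\Phi_n-2\sum_{m>n}(\zeta f_{\tau_n})(Z)_{nm}\big(\|x_m-x_n\|^2+\Phi_m-\Phi_n\big).$$
By (3.3), $\bar D_n\le K\|v_n\|^2$. Hence (3.3), (3.5) and (3.6) imply
$$L_n+\mu\bar D_n\le2\gamma\Phi_n-\big(2c_0w_{n,n+1}\lambda_n^2-K\eta\big)\|v_n\|^2\le2\gamma\Phi_n$$
for small $\eta$. The left-hand side is nondecreasing, so (3.2) follows.

*Step 5: convergence.* We can now adapt the arguments of [12] and [19]. For $u\in F(T)$, (2.1) shows that $\|x_n-u\|^2+\Phi_n$ is nonincreasing. By (3.2), $\{x_n\}$ is bounded. Put $d_n=\|x_n-Px_n\|^2+\Phi_n$. For $m\ge n$,
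$$d_m+\|Px_m-Px_n\|^2\le\|x_m-Px_n\|^2+\Phi_m\le d_n.$$
Thus $\{d_n\}$ converges, and $\{Px_n\}$ converges strongly to some $z\in F(T)$.

Let $w$ be a weak cluster point of $\{z_n\}$. Since $x_{k+1}-Tx_k=\alpha_kv_k\to0$,
$$\|x_{k+1}-Tw\|^2\le\|x_k-Tw\|^2+2\langle x_k-Tw,Tw-w\rangle+\|Tw-w\|^2+o(1).$$
Averaging over $k$ and passing to the subsequence gives $0\le-\|Tw-w\|^2$. Hence $w\in F(T)$, and so $\langle x_k-Px_k,w-Px_k\rangle\le0$. It follows that $\langle x_k-z,w-z\rangle\le o(1)$. Averaging again gives $w=z$. Therefore $\{z_n\}$ converges weakly to $z$. □

The nonexpansive case of Theorem 1.1 follows by composing $T$ with the metric projection onto $C$. For affine mappings, there is no finite threshold.

**Theorem 3.2.** *If $T$ is also affine, then Theorem 3.1 remains true with $\Omega<\infty$ in place of $\Omega<a_*$.*

*Proof.* After a translation, $T$ is linear. By von Neumann's inequality in the complexification of $H$,
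$$\Big\|\prod_{k<n}(\alpha_kI+\lambda_kT)\Big\|^2\le\max_{0\le s\le4}\prod_{k<n}(1-\beta_ks)\le\max_{0\le s\le4}\exp\Big(-s\sum_{k<n}\beta_k\Big).$$
So $\{x_n\}$ is bounded. Since $F(T)=F(T^*)$, we have $PT=P$ and $Px_n=Px_1$. The last paragraph of the preceding proof now applies. □

## 4 Divergence Theorems

In this section, we show that neither the constant $a_*$ nor the nonexpansiveness in Theorem 3.1 can be given up. The first construction switches between orbits of a shift. Each switch contracts distances, yet every two switches multiply the orbit by a factor greater than $1$.

Put $s_n=\sum_{k<n}\alpha_k$. If $\sum\alpha_n^2<\infty$ and $\{s_n\}$ is bounded, then (1.2) reduces to
$$\Omega=\limsup_ns_n-\liminf_ns_n.$$

**Theorem 4.1.** *Let $H$ be infinite-dimensional. Let $\{\alpha_n\}$ be a real sequence such that $\sum\alpha_n^2<\infty$, $\{s_n\}$ is bounded and $\Omega>a_*$. Then there are a nonexpansive mapping $T:H\to H$ with $T0=0$ and a point $x_1\in H$ for which the means in (1.1) satisfy $\|z_n\|\to\infty$.*

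*Proof. Step 1: the linear orbits.* Let $Ue_h=e_{h+1}$ be the shift on $\ell^2(\mathbb Z)$. Put $A=2I-U-U^{-1}$ and $W_n=\prod_{k<n}(\alpha_kI+\lambda_kU)$. The operator $A$ has spectrum $[0,4]$ and no eigenvalues, and
$$W_n^*W_n=\prod_{k<n}(I-\beta_kA).$$
Since $\sum\alpha_k^2<\infty$, the products $\prod_{k<n}(1-\beta_k\zeta)e^{\alpha_k\zeta}$ converge locally uniformly to an entire function $\Pi$ with $\Pi(0)=1$. On $[0,4]$, it is nonnegative and has finitely many zeros. Thus
$$\|W_n^*W_n-e^{-s_nA}\Pi(A)\|\to0,\qquad\sup_n\|W_n\|<\infty,\qquad\|W_{n+1}-UW_n\|\to0.\tag{4.1}$$
Let $s^+=\limsup s_n$, $s^-=\liminf s_n$ and $B_\pm=e^{-s^\pm A/2}\Pi(A)^{1/2}$. There are infinite sets $N_\pm\subset\mathbb N$ along which $W_n^*W_n\to B_\pm^2$. The operator $B_+$ is self-adjoint and injective, so it has dense range. Also, $B_-=e^{\Omega A/2}B_+$.

We shall need that, for fixed $y,y'\in\ell^2(\mathbb Z)$,
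$$\lim_{L\to\infty}\ \sup_{|m-n|\ge L}|\langle W_ny,W_my'\rangle|=0.\tag{4.2}$$
For $m\ge n$, the number $\langle W_ne_i,W_me_j\rangle$ is the coefficient of $\zeta^{i-j}$ in
$$\prod_{k<n}\big(1-\beta_k\omega(\zeta)\big)\prod_{k=n}^{m-1}(\alpha_k+\lambda_k\zeta).$$
On $|\zeta|=1/4$, the first product is uniformly bounded and the second is $O(2^{n-m})$. Cauchy's estimate proves (4.2) for basis vectors. Since $\sup\|W_n\|<\infty$, it holds for all $y,y'$, uniformly on compact sets.

*Step 2: two switches.* For $u,u'\in\ell^2(\mathbb Z)$, let $M(u,u')$ be the infimum of all the numbers
$$\|u-U^hu\|^2-\|u-U^hu'\|^2,\qquad\|u-U^hu'\|^2-\|u'-U^hu'\|^2\qquad(h\ge1).\tag{4.3}$$
The function $M$ is continuous and homogeneous of degree two. Letting $h\to\infty$ shows that $M(u,u')\le\|u\|^2-\|u'\|^2$. If $Q$ is a bounded self-adjoint operator commuting with $U$, and $u'=e^{tQ}u$, then both numbers in (4.3) equal
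$$-2t\langle Qu,u-U^hu\rangle+O(t^2\|u\|^2)\qquad(t\to0),\tag{4.4}$$
uniformly in $h$.

By Lemma 2.3, $\kappa=-p_1'(\Omega)/3$ is positive. Put
$$G=(U+U^{-1})e^{-\Omega A},\qquad Q_-=G-\kappa I,\qquad Q_+=2\kappa I-G.$$
For $u=e^{\Omega A/2}e_0$ and $h\ge1$,
$$\langle Q_-u,u-U^hu\rangle=\langle e_1+e_{-1},e_0-e_h\rangle-\frac\kappa2\|e^{\Omega A/2}(e_0-e_h)\|^2\le-\kappa.$$
By Lemma 2.3 (i), we also have
$$\langle Q_+e_0,e_0-e_h\rangle=2\kappa-2p_1(\Omega)+p_{h-1}(\Omega)+p_{h+1}(\Omega)\le2\kappa+p_1'(\Omega)=-\kappa.$$
Since $e^{tQ_-}e_0=e_0+O(t)$, (4.4) allows us to fix $t>0$ such that
$$M\big(e^{\Omega A/2}w,\ e^{tQ_-}e^{\Omega A/2}w\big)>0,\qquad M\big(e^{tQ_-}w,\ e^{tQ_+}e^{tQ_-}w\big)>0$$
for $w=e_0$. By continuity and density, the same inequalities hold for some $w=B_+y_0$.

For $j\ge1$, let $(Q_j,B_j,N_j)$ be $(Q_-,B_-,N_-)$ if $j$ is odd and $(Q_+,B_+,N_+)$ if $j$ is even. Define $y_j=e^{tQ_j}y_{j-1}$. All these operators commute, and $Q_-+Q_+=\kappa I$. Hence $y_{j+2}=e^{t\kappa}y_j$. So the numbers $M(B_jy_{j-1},B_jy_j)$ are positive and grow geometrically. After multiplying $y_0$ by a large constant, we have
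$$M(B_jy_{j-1},B_jy_j)\ge4j+2\qquad(j\ge1).\tag{4.5}$$

*Step 3: the switching times.* We shall choose $0=n_0<n_1<\cdots$ with $n_j\in N_j$ and $|\alpha_{n_j}|\le1/2$ for $j\ge1$. Define $\xi_n=W_ny_j$ for $n_j<n\le n_{j+1}$. Put $\xi_n'=U\xi_n$ if $n$ is not a switching time, and
$$\xi_n'=W_n\Big(Uy_j+\frac{\alpha_n}{\lambda_n}(y_j-y_{j-1})\Big)\quad\text{if }n=n_j.$$
Then $\xi_{n+1}=\alpha_n\xi_n+\lambda_n\xi_n'$ for every $n$. Let $D_{nm}=\langle\xi_n,\xi_m\rangle-\langle\xi_n',\xi_m'\rangle$. This is zero if neither index is a switching time. We arrange that
$$D_{nn}\ge4j,\qquad D_{nn}-2D_{nm}\ge4j\qquad(n=n_j,\ m\ne n).\tag{4.6}$$

Let $Y_j$ be the compact set of the vectors $y_i$, $Uy_i$ and $Uy_{i+1}+\theta(y_{i+1}-y_i)$, where $0\le i\le j$ and $|\theta|\le1$. Then $\xi_m,\xi_m'\in W_mY_j$ for $m\le n_{j+1}$. By (4.2), there are integers $0<L_1<L_2<\cdots$ such that
$$|\langle W_ny,W_my'\rangle|\le1/4\qquad(y,y'\in Y_j,\ |m-n|\ge L_j).$$
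We require $n_j\ge n_{j-1}+L_j$ for every $j$.

Suppose that $n_{j-1}$ has been chosen, and let the candidate $n=n_j$ tend to infinity in $N_j$. Put $u=B_jy_{j-1}$ and $u'=B_jy_j$. By (4.1), $D_{nn}\to\|u\|^2-\|u'\|^2$. If $1\le h<L_j$ and $m=n\pm h$, then $m$ is not a switching time, and
$$D_{nn}-2D_{nm}=\|\xi_n-\xi_m\|^2-\|\xi_n'-\xi_m'\|^2.$$
By (4.1), this tends to the first number in (4.3) for $m=n-h$, and to the second for $m=n+h$. By (4.5), we can choose $n_j$ so large that $D_{nn}$ and these finitely many differences are at least $4j+1$.

Consider any other index $m$. Either $m\le n_{j+1}$ and $|m-n_j|\ge L_j$, or $n_i<m\le n_{i+1}$ for some $i>j$, in which case $m-n_j\ge L_i$. In both cases $|D_{n_jm}|\le1/2$. This proves (4.6).

*Step 4: the mapping.* Put $\chi_n=j$ for $n_j<n\le n_{j+1}$. Let $\chi_n'=\chi_n+1/\lambda_n$ at switching times and $\chi_n'=\chi_n$ otherwise. Then $\chi_n'\ge\chi_n\ge0$, and $(\chi_n')^2-\chi_n^2\le4j$ for $n=n_j$.

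Embed $\ell^2(\mathbb Z)\oplus\mathbb R$ isometrically in $H$, and put $x_n=(\xi_n,\chi_n)$ and $x_n'=(\xi_n',\chi_n')$. Then $x_{n+1}=\alpha_nx_n+\lambda_nx_n'$. By (4.6), $\|x_n'\|\le\|x_n\|$, and for $m\ne n$,
$$\|x_n-x_m\|^2-\|x_n'-x_m'\|^2\ge D_{nn}+D_{mm}-2D_{nm}-\big((\chi_n')^2-\chi_n^2\big)-\big((\chi_m')^2-\chi_m^2\big)\ge0.$$
So $0\mapsto0$ and $x_n\mapsto x_n'$ define a nonexpansive mapping, which extends to $H$ by Lemma 2.1. Since $\chi_n\to\infty$, we obtain $\|z_n\|\ge\frac1n\sum_{k\le n}\chi_k\to\infty$. □

Combining Theorems 3.1 and 4.1, we obtain an explicit family in which the transition occurs.

**Theorem 4.2.** *Let $H$ be infinite-dimensional and let $\alpha_n=c\cos(\log n)/n$ with $c>0$. If $c<a_*/2=0.386\ldots$, then $\{z_n\}$ converges weakly for every nonexpansive $T:H\to H$ with a fixed point and every $x_1$. If $c>a_*/2$, then $\|z_n\|\to\infty$ for some such $T$ and some $x_1$.*

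*Proof.* The sequence $s_n-c\sin(\log n)$ has increments $O(n^{-2})$, so it converges. Hence $\Omega=2c$. □

Finally, we turn to nonspreading mappings.

**Theorem 4.3.** *Let $H$ be infinite-dimensional. There are a real sequence $\alpha_n\to0$ with $\Omega=0$, a nonspreading mapping $T:H\to H$ with $T0=0$ and a point $x_1\in H$ for which the means in (1.1) satisfy $\|z_n\|\to\infty$.*

*Proof.* Let $\varepsilon>0$ be small. All constants in $O(\cdot)$ below are absolute. Put
$$\beta_n=\frac{(-1)^n\varepsilon}{\log(n+2)},\qquad\alpha_n=\frac{1-\sqrt{1-4\beta_n}}2,\qquad k_n=\frac\varepsilon{\sqrt n},\qquad\sigma_n=\lambda_nk_n.$$
Then $\alpha_n\lambda_n=\beta_n$, $\alpha_n\to0$ and $\lambda_n=1+O(\varepsilon)$. Since $\sum\beta_n$ converges, $\Omega=0$.

For odd $n$, put $h_n=\sigma_n^2$ and $r_n=1$. For even $n$, put $h_n=0$ and $r_n=(1+3\beta_nk_n^2)^{1/2}$. The kernels $e^{-(s-t)^2}$ and $e^{-|s-t|}$ are positive semidefinite. By the Schur product theorem, there are $\xi_n\in\ell^2$ with
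$$\langle\xi_n,\xi_m\rangle=r_nr_m\exp\Big(-\Big(\sum_{j=n}^{m-1}\sigma_j\Big)^2-\sum_{j=n}^{m-1}h_j\Big)\qquad(n\le m).$$
Put $u_n=(\xi_{n+1}-\xi_n)/\lambda_n$, $\xi_n'=\xi_n+u_n$ and $d_n=\|\xi_n\|^2-\|\xi_n'\|^2$. We have
$$\lambda_n^2\|u_n\|^2=(r_{n+1}-r_n)^2+2r_nr_{n+1}\big(1-e^{-\sigma_n^2-h_n}\big).$$
So $\|u_n\|^2=(4+O(\varepsilon))k_n^2$ for odd $n$, and $\|u_n\|^2=(2+O(\varepsilon))k_n^2$ for even $n$. Since $|\beta_n|k_n^2$ decreases, (2.1) gives in both cases
$$\lambda_nd_n=r_n^2-r_{n+1}^2-\beta_n\|u_n\|^2\ge\tfrac12|\beta_n|k_n^2.$$
Hence $d_n>0$ and $\sum d_n=\infty$.

Next, we show that
$$J:=\langle u_n,\xi_m'\rangle+\langle\xi_n',u_m\rangle\ge0\qquad(n<m).\tag{4.7}$$
Put $\Delta=\sum_{j=n+1}^{m-1}\sigma_j$, $g=\langle\xi_{n+1},\xi_m\rangle>0$ and
$$\begin{aligned}a&=2\Delta\sigma_m+\sigma_m^2+h_m+2\sigma_n\sigma_m-\log(r_{m+1}/r_m),\\b&=2\Delta\sigma_n+\sigma_n^2+h_n+\log(r_{n+1}/r_n).\end{aligned}$$
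Then $\langle\xi_n,\xi_m\rangle=ge^{-b}$, $\langle\xi_n,\xi_{m+1}\rangle=ge^{-a-b}$ and $\langle\xi_{n+1},\xi_{m+1}\rangle=ge^{-a+2\sigma_n\sigma_m}$. Substitution gives
$$\frac{\lambda_n\lambda_me^bJ}{g}=\big(\lambda_m-2(1-e^{-a})\big)(e^b-1)-\lambda_n(1-e^{-a})+2e^{b-a}\big(e^{2\sigma_n\sigma_m}-1\big).\tag{4.8}$$
From $\Delta\le3\varepsilon(\sqrt m-\sqrt n)$, we get $\Delta k_m\le3\varepsilon^2$ and $k_n-k_m\ge k_nk_m\Delta/(3\varepsilon^2)$. Also, $\log(r_{j+1}/r_j)=O(\varepsilon k_j^2)$ and $k_m\le k_n\le\varepsilon$. Therefore
$$0\le a\le2\Delta\sigma_m+(4+O(\varepsilon))k_nk_m\le(3\Delta+5\varepsilon)k_m=O(\varepsilon^2),$$
$$2\Delta\sigma_n+(1-O(\varepsilon))k_nk_m\le b\le(3\Delta+5\varepsilon)k_n.$$
Using $1-e^{-a}\le a$ and $e^b-1\ge b$, we see that (4.8) is at least
$$\begin{aligned}\lambda_mb-\lambda_na-2ab+(4-O(\varepsilon))k_nk_m&\ge2\lambda_n\lambda_m\Delta(k_n-k_m)+(1-O(\varepsilon))k_nk_m-2ab\\&\ge k_nk_m\Big(\frac{\Delta^2}{2\varepsilon^2}+\frac12-36\Delta^2-100\varepsilon^2\Big).\end{aligned}$$
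This is nonnegative for small $\varepsilon$, so (4.7) holds.

Define $\chi_1=0$, $\chi_n'=(\chi_n^2+d_n)^{1/2}$ and $\chi_{n+1}=\alpha_n\chi_n+\lambda_n\chi_n'$. The sequence $\{\chi_n\}$ is strictly increasing. If it were bounded, its increments $\lambda_nd_n/(\chi_n+\chi_n')$ would have an infinite sum, which is impossible. So $\chi_n\to\infty$.

Embed $\ell^2\oplus\mathbb R$ in $H$, and put $x_n=(\xi_n,\chi_n)$ and $x_n'=(\xi_n',\chi_n')$. The points $x_n$ are distinct and nonzero, $\|x_n'\|=\|x_n\|$, and $x_{n+1}=\alpha_nx_n+\lambda_nx_n'$. For $n<m$,
$$\|x_n'-x_m\|^2+\|x_n-x_m'\|^2-2\|x_n'-x_m'\|^2=2J+2(\chi_n'-\chi_n)\chi_m'+2\chi_n'(\chi_m'-\chi_m)\ge0.$$
Thus $0\mapsto0$ and $x_n\mapsto x_n'$ define a nonspreading mapping, which extends to $H$ by Lemma 2.2. Since $\chi_n\to\infty$, we have $\|z_n\|\to\infty$. □

**Remark.** Our results do not decide the nonexpansive case $\Omega=a_*$, nor the best constant in finite-dimensional spaces. The parameters in Theorem 4.3 are not square summable, and it remains open whether they can be chosen so.
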